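# Exponential Gaps for Path-Confined Lazy Search and a Rank-Based Edge Selector for Shortest Paths with Independent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

When edge weights are expensive to evaluate, the usual strategy is lazy: compute a shortest path under optimistic estimates, evaluate an edge on it, and repeat. We compare this strategy with the best adaptive policy for the same graph, assuming independent weights with known distributions. We show that confining evaluations to the candidate path can be exponentially wasteful. On a family of $n$-vertex outerplanar graphs whose edges fail with probability $1/2$, every confined selector needs $\Omega(n/\log^2 n)$ expected evaluations, while an exact algorithm needs $O(\log^2 n)$.

We then give a selector based on the rank covariance between an edge's weight and the optimal path length. Let $\mathrm{OPT}$ be the least expected number of evaluations of a policy that always finds and evaluates the shortest path, with ties broken by a fixed rule. On every graph with $m$ edges, our algorithm runs in expected polynomial time and errs with probability at most $\delta$, although it does not certify optimality. It makes $O(\mathrm{OPT}^{3/2}/\sqrt\delta)$ evaluations with probability $0.99$, and at most $6(m/\delta)^{1/3}\,\mathrm{OPT}$ in expectation.

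## Introduction

In many shortest path problems, the graph is cheap to search but its weights are costly to learn. The standard example is a motion planning roadmap, where learning one weight means checking a robot motion for collisions.

Building on Lazy PRM (Bohlin and Kavraki 2000), Dellin and Srinivasa (2016) organized algorithms for this setting into the class LazySP. Each iteration computes a *candidate* shortest path, using true weights where they are known and estimates elsewhere. An *edge selector* then decides what to evaluate. The algorithm stops when the candidate is fully evaluated. They observed that the best selector for a given prior is the solution of a POMDP, and suggested seeking approximations to it.

Call a selector *confined* if it selects only edges of the candidate. Six of their seven selectors are confined, and later work makes this part of the definition (Haghtalab et al. 2018; Bhardwaj et al. 2021).

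Haghtalab et al. analyzed edges that are independently valid with probability $p$. They proved that the Forward selector needs $O(n/p)$ evaluations, which no algorithm can improve on the worst multigraph. They also found an instance on which all confined selectors lose a constant factor. These results say little about a query that could be answered with far fewer than $n$ evaluations. We therefore ask:

> How close can an efficient algorithm come to the fewest edge evaluations possible for the given graph and prior?

This paper has three contributions, all for independent weights. First, we show that even the best confined selector can be exponentially worse than the optimal policy, losing a factor nearly linear in the size of the graph. Second, we show that a quadratic gap survives in two more favorable situations: when all edges have the same length, and when the WeightSamp selector may leave the candidate. Third, we give an efficient bounded-error algorithm whose number of evaluations is typically at most of order $\mathrm{OPT}^{3/2}$. This bound does not depend on the size of the graph or on the weight distributions.

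| Selector | Worst ratio of expected evaluations to $\mathrm{OPT}$ | Result |
|---|---|---|
| Any confined selector | $\Omega(m/\log^4 m)$ | Theorem 1 |
| Any confined selector, unit lengths | $\Omega(\sqrt m/\log^{9/2} m)$ | Theorem 2 |
| WeightSamp over all edges | $\Omega(\sqrt m)$ | Theorem 3 |
| Rank, with fixed error probability | $\Theta(m^{1/3})$ | Theorems 4, 6 |

*Table 1: Results for $m$ edges with independent weights.*

## Lazy Search and the Optimal Policy

### Problem Definition

We are given a graph $G=(V,E)$ with $n$ vertices and $m$ edges, and distinct vertices $v_{\rm start}$ and $v_{\rm goal}$. The graph may be directed and may have parallel edges. The weights $w(e)\in[0,\infty]$ are independent, and we can sample from their distributions. *Evaluating* $e$ reveals $w(e)$.

An important special case is the *collision model*. There each edge is either *valid*, with weight equal to a known nominal length, or *invalid*, with weight $\infty$.

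Number the edges $1,\dots,m$. Order the simple start-goal paths by length, breaking ties by $\sum_{e\in p}2^{e}$. The *answer* $Y(w)$ is the first path together with its length, or the symbol $\infty$ if no path has finite length. Answers inherit this order, with $\infty$ last. Dijkstra's algorithm computes $Y$, and raising a weight never lowers $Y$.

A *policy* evaluates edges adaptively, possibly at random, and outputs an answer. It must have evaluated every edge of a path that it outputs. It is *exact* if it outputs $Y(w)$ with probability one.

We write $\mathrm{OPT}$ for the infimum of the expected number of evaluations over exact policies, with no limit on computation. The tie rule is immaterial when the shortest path is almost surely unique, as with continuous weights or generic nominal lengths.

### The Cost of Confinement

Fix an integer $h\ge1$ and a number $\epsilon\ge1$, which will bound the inflation of LazySP's estimates. Let $b=2(h+2)^2$ and $M=b\,2^h$.

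The *ladder* is an undirected graph on the vertices $0,\dots,M$, with start $0$ and goal $M$. For each level $j=0,\dots,h$ and each $0\le i<M/2^j$, it has an edge from $i2^j$ to $(i+1)2^j$ of nominal length $(3\epsilon)^j$. The *children* of a level-$j$ edge are the two edges of level $j-1$ that it spans. The edges thus form $b$ binary trees, whose roots we call *top edges*.

We add a *bypass* edge from $0$ to $M$ of nominal length $2\epsilon b(3\epsilon)^h$. The resulting graph is outerplanar and has at most $2M$ edges. Every edge is valid with probability $1/2$.

**Theorem 1 (Exponential gap).** *On this graph, with $n=M+1$:*

*(a) A polynomial-time policy that is correct for every outcome makes $O(\log^2 n)$ expected evaluations.*

*(b) Run LazySP with any confined selector, and any estimates between the nominal lengths and $\epsilon$ times them. It makes $\Omega(n/\log^2 n)$ expected evaluations. If it is halted after $o(n/\log^2 n)$ evaluations, no guess at the answer is right with probability more than $1/2+o(1)$.*

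The selector may be randomized, know the prior, and use unlimited computation. The theorem therefore covers learned selectors, and also the optimal solution of the POMDP over confined selectors. Since no algorithm evaluates more than $m$ edges, the ratio is the largest possible up to logarithmic factors.

To see why the gap arises, define a *wall* to be a chain of $h+1$ invalid edges running from a top edge down through children to level $0$. A wall disconnects the ladder, and it is easy to find one from the top. LazySP must look from the bottom, because of the following invariant.

**Invariant 1.** *While the candidate has finite estimated length, it contains an unevaluated edge of level $j\ge1$ only if a child of that edge has been found invalid. It contains the bypass only if a top edge has been found invalid.*

Each step upward then discards half of the work done below.

### Two Quadratic Gaps

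**Unit lengths.** In Theorem 1, the candidates have many more edges than the likely answer, and the query is often infeasible. Removing both features leaves a nearly quadratic gap.

**Theorem 2.** *There are arbitrarily large instances of the collision model, with all nominal lengths and estimates equal to one and with a valid path always present, on which $\mathrm{OPT}=O(\sqrt m\log^{3/2}m)$ but every confined selector makes $\Omega(m/\log^3 m)$ expected evaluations.*

A quadratic upper bound is elementary in this setting. Suppose that some $K$ edges include the answer path and an invalid edge of every path that precedes it in nominal order. Evaluating whole candidates in that order finds a new one of these $K$ edges in each round, and each round costs at most $K$.

**Leaving the candidate.** WeightSamp scores an edge by its posterior probability of lying on the true shortest path. One could maximize this score over all unevaluated edges.

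**Theorem 3.** *For each $k\ge2$ there is an instance with $m=k^2+2k$ and $\mathrm{OPT}\le3k+2$ on which this rule, with exact scores, makes $k^2$ evaluations before any path is fully evaluated.*

The difficulty is that an edge can be likely to lie on the answer while its weight says almost nothing about the answer.

## The Rank Selector

Like WeightSamp, our selector solves shortest path problems on sampled weight functions. It uses them to measure how strongly each weight moves the answer.

### The Algorithm

A *history* records the evaluations made so far. A *sample* is a weight function that agrees with the history and draws all other weights from their priors. By independence, this is a draw from the posterior.

Let $\operatorname{cmp}(y,y')$ be $-1$, $0$ or $1$ according as $y$ is below, equal to or above $y'$. For independent samples $x$ and $x'$, define the centered ranks
$$\phi(x)=\mathbb E_{x'}\operatorname{cmp}(Y(x),Y(x')),\qquad \psi_e(x)=\mathbb E_{x'}\operatorname{cmp}(x(e),x'(e)).$$
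The *score* of an unevaluated edge is their covariance,
$$\sigma(e)=\mathbb E[\phi(x)\psi_e(x)].$$
This is an unnormalized Spearman correlation. The Rank selector picks an edge at random, with probability proportional to its score. Algorithm 1 does so exactly, without computing any scores.

```
Algorithm 1: SelectRank
  loop
    e  ← a uniformly random unevaluated edge
    draw independent samples x and x'
    xᵉ ← x with the weight of e redrawn
    with probability |cmp(Y(x),Y(x')) − cmp(Y(xᵉ),Y(x'))| / 2
      return e
```

Algorithm 2 adds a stopping test. It takes $\delta\in(0,1/2]$ and uses $N=\lceil32\delta^{-2}\ln(6m(m+1)/\delta)\rceil$.

```
Algorithm 2: RankSP
  loop
    y ← a most frequent answer among N samples
    if at least (1 − 3δ/8)N of N fresh samples have answer y   ▷ test accepts
      if y = ∞ or the path of y is fully evaluated
        return y
      e ← any unevaluated edge on the path of y
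    else                                                       ▷ test rejects
      e ← SelectRank
    evaluate e                                                 ▷ expensive
```

**Theorem 4 (Efficiency of RankSP).** *For every graph with independent weights, RankSP returns $Y(w)$ with probability at least $1-\delta$. Any path it returns is fully evaluated and has finite length. Its number of evaluations $\tau$ satisfies, for all $t\ge1$,*
$$\Pr(\tau\ge t)\le\frac{2\,\mathrm{OPT}}{\delta^{1/3}\,t^{2/3}},\qquad\text{and hence}\qquad \mathbb E\,\tau\le6\Big(\frac m\delta\Big)^{1/3}\mathrm{OPT}.$$
*Each of its at most $m+1$ iterations solves $O(mN)$ sampled shortest path problems in expectation.*

For fixed $\delta$, RankSP thus makes $O(\log^3n)$ evaluations with probability $0.99$ on the graphs of Theorem 1.

### Overlap with an Unknown Policy

The proof compares RankSP with a policy $T$ that is never computed. Let $Q$ be the set of edges that $T$ would evaluate on the true weights. Given the history of RankSP, define:

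- $r(e)$, the conditional probability that $e\in Q$;
- $\Phi=\sum_e r(e)$, where all sums over edges range over unevaluated edges;
- $\eta_H$, the conditional probability that $T$ errs;
- $U$, the probability that three independent samples do not all have the same answer.

**Lemma 1.** *For every history and every policy $T$,*
$$\sum_e r(e)\sigma(e)\ge \frac U3-2\eta_H,\tag{1}$$
$$\sum_e\sigma(e)\le\frac{\sqrt{U\Phi}}3\qquad\text{if }\eta_H=0,\tag{2}$$
$$\sum_e\sigma(e)^2\le \frac U9.\tag{3}$$

Inequality (1) is a form of the inequality of O'Donnell, Saks, Schramm, and Servedio (2005). Inequality (2) extends one of O'Donnell and Servedio (2007) from bits to ranks. The appendix proves both in the form we need.

Suppose $T$ is exact. Dividing (1) by (2) shows that the selected edge lies in $Q$ with probability at least $\sqrt{U/\Phi}$. So while the answer is uncertain, roughly one evaluation in every $\sqrt{\mathrm{OPT}}$, or more, is one that the optimal policy also makes. That can happen only $\mathrm{OPT}$ times on average.

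### Policies That May Err

RankSP is allowed to err, so it is natural to let its competitor err too. Define the *squared variant* by requiring two independent trials of Algorithm 1 to succeed on the same edge. It picks edges in proportion to $\sigma(e)^2$.

**Theorem 5.** *For independent weights, the squared variant runs in expected polynomial time and has the correctness guarantees of Theorem 4. If some policy errs with probability at most $\eta$ and makes at most $k$ expected evaluations, where $k\ge1$, then*
$$\Pr(\tau\ge t)\le\frac{48\eta}{\delta}+\frac{5k}{\sqrt{\delta t}}.$$

### Tightness

The exponents $3/2$ and $1/3$ cannot be improved for Algorithm 2.

**Theorem 6.** *For every sufficiently large perfect square $k$, there is an instance with $m=k^{3/2}+k$ and $\mathrm{OPT}\le2k$ on which RankSP makes $\Omega(k^{3/2})$ evaluations with probability at least $1/2$.*

## Discussion

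**Certificates.** Theorem 4 bounds the cost of finding the answer with high confidence. It does not bound the cost of proving it. The original LazySP definition permits selections off the candidate, provided one unevaluated candidate edge is also selected. One can therefore pair each RankSP evaluation with a Forward evaluation, and continue with Forward after RankSP answers. Our proof is unaffected by interleaved evaluations. The combination gives a likely answer within twice the stated budget, and an exact answer at termination.

**Influence-based strategies.** The closest algorithmic work is that of Blanc, Lange, and Tan (2021). For a Boolean function of uniform bits, they show that querying the most influential bit is competitive, at constant error, within a factor of the order of the total influence. With the O'Donnell–Servedio inequality, this gives the exponent $3/2$ for a single monotone yes-or-no question. Related inequalities underlie the revealment bounds of Benjamini, Schramm, and Wilson (2005).

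A shortest path query has exponentially many answers, or a continuum of them. Every edge of the answer can be pivotal, so the total influence can be of order $\mathrm{OPT}$, and a bound of that form is quadratic. Passing to ranks restores the square root. Choosing at random and charging to $Q$ then lets the ranks be recomputed after every evaluation at no cost in the analysis.

**Other methods for expensive evaluations.** Choudhury et al. (2017) and Bhardwaj et al. (2021) obtain Bayesian guarantees from adaptive submodularity. Such guarantees lose at least the logarithm of the inverse probability of the least likely world, which is of order $m$ for fair coins. Hou et al. (2020) use posterior samples of shortest paths for anytime planning. Our search for a wall follows the branching-process view of Karp and Pearl (1983). Greiner et al. (2006) prove gaps for other restricted strategies on and-or trees.

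**Limitations.** Independence is essential to our proof, whereas obstacles correlate nearby edges. When many paths tie, a policy free to return any of them may cost much less than $\mathrm{OPT}$ as defined here. The sampling overhead is substantial, and we have not tested the selector experimentally. We do not know whether another efficient algorithm can improve the exponent $3/2$.

## Appendix: Proofs

### Lower Bounds for Existing Selectors

**Proof of Invariant 1.** If neither child of a level-$j$ edge is known to be invalid, the children form a detour of estimated length at most $2\epsilon(3\epsilon)^{j-1}<(3\epsilon)^j$. The edge is then on no shortest path of finite length. If no top edge is known to be invalid, the top edges form a path of estimated length at most $\epsilon b(3\epsilon)^h$, which is shorter than the bypass. ∎

**Proof of Theorem 1.** (a) The ladder edges that span a given level-$0$ edge are that edge and its ancestors. Hence a wall separates $0$ from $M$ in the ladder.

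Let $q_j$ be the probability that a given level-$j$ edge begins a chain of invalid edges down to level $0$. Then $q_0=1/2$ and $q_{j+1}=q_j-q_j^2/2$. Therefore
$$\frac1{q_{j+1}}=\frac1{q_j}+\frac1{2-q_j}\le\frac1{q_j}+1,$$
and $q_h\ge1/(h+2)$. The probability that there is no wall is at most $(1-q_h)^b\le\lambda$, where $\lambda=\exp(-2(h+2))$. Note that $2M\lambda=(h+2)^22^{h+2}\lambda\le1$.

The policy processes the trees in turn. In each, it evaluates the top edge, and both children of every edge found invalid. The tree has $2^{h-j}$ edges of level $j$, each evaluated with probability $2^{-(h-j)}$. So a tree costs $h+1$ evaluations in expectation.

After finishing a tree that contains a wall, the policy evaluates the bypass and answers. If no tree contains a wall, it evaluates everything. Whether a tree is processed depends only on earlier trees, and the expected number processed is at most $h+2$. The expected total is at most $(h+1)(h+2)+1+2M\lambda=O(\log^2n)$.

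(b) Stop LazySP after $t$ evaluations, or earlier if it terminates or finds a top edge invalid. Until then, the candidate has finite estimated length. Let $X_j$ be the number of level-$j$ edges evaluated, and $B_j$ the number found invalid.

Each evaluation is a fresh fair coin, so $\mathbb EB_j=\mathbb EX_j/2$. Distinct edges have distinct children, so Invariant 1 gives $X_{j+1}\le B_j$. Hence
$$\mathbb EB_h\le2^{-h-1}\,\mathbb EX_0.\tag{4}$$
Thus a top edge is found invalid within $t$ evaluations with probability at most $t2^{-h-1}$.

Before that happens, LazySP can terminate only with a valid ladder path, which requires that there be no wall. It therefore terminates within $t$ evaluations with probability at most $t2^{-h-1}+\lambda$. Taking $t=2^h=\Theta(n/\log^2n)$ proves the first claim.

Until a top edge is found invalid, the bypass is unevaluated and independent of all observations. When there is a wall, the answer determines the status of the bypass. Any guess is therefore right with probability at most $1/2+t2^{-h-1}+\lambda$. ∎

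**Proof of Theorem 2.** Replace each level-$j$ edge of the ladder by a path of $2^{j+1}-1$ unit edges. One edge of this path, its *coin*, is valid with probability $1/2$. The others are always valid. Take $M$ such ladders, sharing only the start and goal. Add a bypass path of $2M$ unit edges that are always valid. Each ladder has at most $2M(h+1)$ edges, and $m=\Theta(M^2h)$.

An exact policy searches each ladder for a wall of coins as before. It evaluates all edges of any ladder that has none, and it evaluates the bypass. This gives
$$\mathrm{OPT}\le M\big((h+1)(h+2)+2M(h+1)\lambda\big)+2M=O(Mh^2).$$

A candidate uses a replacement path either entirely or not at all. Since $2(2^j-1)<2^{j+1}-1$, a confined selector evaluates a coin of level $j\ge1$ only after finding a child's coin invalid. So (4) holds for the whole run, counting the coins of all ladders.

With probability at least $1-M\lambda\ge1/2$, every ladder has a wall, and LazySP must return the bypass. The top paths of a ladder have total length $2M-b<2M$, so it must first find an invalid top coin in every ladder. Thus $\mathbb EB_h\ge M/2$, and (4) gives $\mathbb EX_0\ge M2^h=\Omega(M^2/h^2)$. Both bounds follow because $h=\Theta(\log m)$. ∎

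**Proof of Theorem 3.** Take $k$ internally disjoint routes. Each is a chain of $k$ edges with weights uniform on $[1,1+k^{-4}]$, followed by two parallel final edges with weights uniform on $[1,2]$. Any two chain lengths differ by at most $k^{-3}$.

An exact policy evaluates the $2k$ final edges. If the two smallest differ by more than $k^{-3}$, it evaluates the chain of the smallest. Otherwise it evaluates all chains. The latter happens with probability at most $2k\cdot k^{-3}$, so $\mathrm{OPT}\le3k+2$.

As long as no final edge has been evaluated, every route has positive probability of being optimal. By symmetry, each final edge scores exactly half as much as the chain edges of its route. The rule therefore evaluates all $k^2$ chain edges first. ∎

### Rank Scores

Throughout this subsection, the history is fixed and $x,x'$ are independent samples. The sample $x^e$ is $x$ with the weight of $e$ redrawn. We begin with three facts.

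*Variance of ranks.* For any three elements of a totally ordered set,
$$\sum_{i=1}^3\ \prod_{j\ne i}\operatorname{cmp}(y_i,y_j)$$
is $0$ if all three are equal, and $1$ otherwise. Taking expectations gives
$$\mathbb E\phi^2=U/3,\qquad \mathbb E\psi_e^2\le1/3.$$
Also, $\mathbb E\psi_e=0$ by symmetry.

*Resampling.* Since $\phi$ is nondecreasing in each weight,
$$|\phi(x)-\phi(x^e)|=(\phi(x)-\phi(x^e))\operatorname{cmp}(x(e),x^e(e)).$$
The pair $(x,x^e)$ is exchangeable, so the right side has expectation $2\,\mathbb E[\phi\psi_e]$. The same argument applies to $(x,x')$, using $\operatorname{cmp}(Y(x),Y(x'))$. Thus
$$\mathbb E|\phi(x)-\phi(x^e)|=2\sigma(e),\qquad \mathbb E|\phi(x)-\phi(x')|=2U/3.\tag{5}$$

*The sampler.* For fixed $x$ and $x^e$, the difference inside the absolute value in Algorithm 1 does not change sign as $x'$ varies. Averaging over $x'$ gives a success probability of $|\phi(x)-\phi(x^e)|/2$. By (5), a trial on $e$ succeeds with probability exactly $\sigma(e)$.

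**Proof of Lemma 1.** Run $T$ on $x$. Let $e_1,\dots,e_D$ be, in order, the edges it evaluates that are not already in the history. We regard the random seed of $T$ as part of its transcript and include it in every conditioning below.

For (1), let $z_i$ equal $x$ on $e_{i+1},\dots,e_D$ and equal $x'$ elsewhere, for $0\le i\le D$. Condition on the first $i$ of these evaluations. Then $z_i$ is still distributed as a sample: it is generated by assigning fresh weights to an adaptively chosen sequence of distinct edges, and fresh weights to the rest.

Now condition on only the first $i-1$ evaluations. These determine whether $i\le D$ and, if so, the edge $e_i$. The weight $x(e_i)$ is fresh, and by the previous paragraph $z_i$ is a sample independent of it. Moreover, $z_{i-1}$ is $z_i$ with the weight of $e_i$ replaced by $x(e_i)$. By (5),
$$\mathbb E\sum_{i=1}^D|\phi(z_{i-1})-\phi(z_i)|=2\sum_e r(e)\sigma(e).$$

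The policy has the same output on $x$ and $z_0$, and both are samples. So $Y(x)\ne Y(z_0)$ with probability at most $2\eta_H$. Since $|\phi|\le1$, we get $\mathbb E|\phi(x)-\phi(z_0)|\le4\eta_H$. Finally $z_D=x'$, so the triangle inequality and (5) give
$$2U/3\le4\eta_H+2\sum_e r(e)\sigma(e),$$
which is (1).

For (2), the assumption $\eta_H=0$ means that the transcript determines $\phi(x)$ almost surely. Given the transcript, $\psi_e(x)$ has mean zero for every edge that $T$ did not evaluate. Hence
$$\sum_e\sigma(e)=\mathbb E[\phi(x)S],\qquad S=\sum_{i=1}^D\psi_{e_i}(x).$$
The terms of $S$ are martingale differences, so $\mathbb ES^2=\sum_er(e)\,\mathbb E\psi_e^2\le\Phi/3$. Cauchy–Schwarz gives (2).

For (3), the functions $\psi_e$ are orthogonal and have squared norms at most $1/3$. Bessel's inequality gives $\sum_e\sigma(e)^2\le\mathbb E\phi^2/3=U/9$. ∎

### RankSP

**Proof of Theorem 4.**

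*The test.* Call a test *faulty* if it accepts an answer of posterior probability below $1-\delta/2$, or rejects while some answer has posterior probability above $1-\delta/4$.

A faulty test requires one of three events. Either the second batch overestimates the probability of $y$ by $\delta/8$, or it underestimates it by $\delta/8$, or an answer of probability above $7/8$ fails to win a majority in the first batch. By Hoeffding's inequality, each has probability at most $\exp(-N\delta^2/32)$. There are at most $m+1$ tests, so some test is faulty with probability at most $\delta/(2m)$.

Let $\pi$ be the largest posterior probability of an answer. Then $U\ge1-\pi^2\ge1-\pi$. A rejection that is not faulty therefore implies $U\ge\delta/4$.

*Correctness.* Given the history, the algorithm's samples are independent of the true weights. An answer returned after a non-faulty test is thus wrong with conditional probability at most $\delta/2$. The total error is at most $\delta$. A returned path is fully evaluated. Its true length equals its length in the sample that produced $y$, which is finite.

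*Evaluations.* If $Y(w)=\infty$ almost surely, RankSP stops immediately. Otherwise fix an exact policy $T$, and let $k=\mathbb E|Q|\ge1$. Almost surely, $\eta_H=0$ at every iteration.

Let $A_i$ be the event that RankSP makes an $i$th evaluation and none of its first $i$ tests is faulty. On $A_i$, let $\Phi_i$ be the value of $\Phi$ before that evaluation. Let $a_i$ be the probability that the $i$th evaluated edge lies in $Q$, given everything the algorithm has seen through the $i$th test. Outside $A_i$, set $a_i=\Phi_i=0$.

The evaluated edges are distinct, and $\Phi_i$ is at most a conditional expectation of $|Q|$. Hence
$$\sum_i\mathbb Ea_i\le k,\qquad \mathbb E\Phi_i\le k.\tag{6}$$

We claim that $a_i^2\Phi_i\ge\delta/4$ on $A_i$. If the test rejects, then (1) and (2) give
$$a_i=\frac{\sum_e r(e)\sigma(e)}{\sum_e\sigma(e)}\ge\sqrt{\frac U{\Phi_i}},$$
and $U\ge\delta/4$. If it accepts, the chosen edge lies on the true answer with probability at least $3/4$. Since $T$ evaluates the path it outputs, $\Phi_i\ge a_i\ge3/4$. This proves the claim.

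Fix an integer $t\ge1$. By (6), some $i\le t$ has $\mathbb Ea_i\le k/t$. As $A_t\subseteq A_i$, Hölder's inequality gives
$$\Big(\frac\delta4\Big)^{1/3}\Pr(A_t)\le\mathbb E\big[a_i^{2/3}\Phi_i^{1/3}\big]\le(\mathbb Ea_i)^{2/3}(\mathbb E\Phi_i)^{1/3}\le\frac k{t^{2/3}}.$$

Since $\tau\le m$, we may assume $t\le m$. Faulty tests then add at most $1/(4m)\le k/(4t^{2/3})$ to $\Pr(\tau\ge t)$. Because $4^{1/3}+1/4<2$, letting $k$ decrease to $\mathrm{OPT}$ proves the tail bound. Non-integer $t$ follows by rounding up. The bound on $\mathbb E\tau$ follows from $\sum_{t\le m}t^{-2/3}\le3m^{1/3}$.

*Time.* Apply (1) to the policy that evaluates everything. This gives $\sum_e\sigma(e)\ge U/3$, so Algorithm 1 needs at most $3m/U$ trials in expectation.

The test accepts whenever at most one of its $2N$ samples differs from a most probable answer. It therefore rejects with probability at most
$$\min\{1,\,2N^2U^2\}\le2NU.\tag{7}$$
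The expected number of trials in an iteration is at most $6mN$. ∎

**Proof of Theorem 5.** Correctness depends only on the test, which is unchanged. A double trial succeeds with probability at least $\sum_e\sigma(e)^2/m\ge U^2/(9m^2)$. By (7), an iteration needs $O(m^2N^2)$ trials in expectation.

Let $T$ be the given policy, and define $A_i$, $a_i$ and $\Phi_i$ as before. Then (6) still holds. Let $A_i'$ be the part of $A_i$ on which $\eta_H<\delta/48$ at iteration $i$. Markov's inequality gives $\Pr(A_i\setminus A_i')\le48\eta/\delta$.

We claim that $a_i\Phi_i\ge\delta/16$ on $A_i'$. If the test rejects, then $U\ge\delta/4$, and (1) gives $\sum_er(e)\sigma(e)\ge U/6$. By Cauchy–Schwarz and (3),
$$a_i=\frac{\sum_er(e)\sigma(e)^2}{\sum_e\sigma(e)^2}\ge\frac{(U/6)^2/\Phi_i}{U/9}=\frac U{4\Phi_i}.$$
If the test accepts, then $\Phi_i\ge a_i\ge3/4-\eta_H\ge1/2$. This proves the claim.

Choose $i\le t$ with $\mathbb Ea_i\le k/t$. Then
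$$\frac{\sqrt\delta}4\Pr(A_i')\le\mathbb E\sqrt{a_i\Phi_i}\le\frac k{\sqrt t}.$$
Adding $48\eta/\delta$ and the probability of a faulty test completes the proof. ∎

**Proof of Theorem 6.** Let $k=g^2$, and take $g$ internally disjoint routes. Each begins with $g$ parallel *gates*. A gate is open, with weight $0$, with probability $1/k$, and otherwise has weight $\infty$. The route continues with a chain of $k$ edges whose weights are uniform on $[0,1]$. Evaluating all gates, and then every chain behind an open gate, shows that $\mathrm{OPT}\le2k$.

Call a route *fresh* if at least half of its gates and half of its chain are unevaluated, and its evaluated chain weights sum to within $10\sqrt k$ of half their number. Call a history *typical* if no open gate has been found, fewer than $k/16$ gates have been evaluated, and at least $g/2$ routes are fresh. In a typical history, every answer has probability below $3/4$, so a non-faulty test rejects.

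Consider a typical history, and an unevaluated chain edge $e$ on a fresh route. With probability at least $1/(6g)$, this is the only route with an open gate in $x$. With probability at least $1/12$, the sample $x'$ has exactly one such route, and that route is fresh.

Condition on these events and on the route of $x'$. Subtract from its length in $x'$ the sum of the weights in $x$ on the chain of $e$, omitting $e$. The difference has mean $O(\sqrt k)$ in absolute value. Up to a constant, it is a sum of $\Theta(k)$ independent uniform variables. By the local central limit theorem, it lies in $[1/3,2/3]$ with probability $\Omega(1/\sqrt k)$.

Independently, $x(e)<1/3$ and $x^e(e)>2/3$ with probability $1/9$. When all this occurs, $Y(x)<Y(x')<Y(x^e)$ and the trial succeeds. Hence $\sigma(e)=\Omega(1/k)$.

There are at least $gk/4$ such edges, so their total score is $\Omega(\sqrt k)$. Redrawing a gate changes it with probability at most $2/k$, so the gates have total score at most $2$. From a typical history, the selector therefore picks a gate with probability at most $C/\sqrt k$, for an absolute constant $C$.

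Now run for $ck^{3/2}$ evaluations, where $c\le1/16$, stopping early at a faulty test or an atypical history. The expected number of gates evaluated is at most $Cck$. The probability of finding an open gate or reaching $k/16$ gates is thus at most $17Cc$.

If neither happens, at most $g/8$ routes have more than half their gates evaluated, and at most $g/8$ have more than half their chain evaluated. The weights of a chain, listed in order of evaluation, are independent and uniform. By Kolmogorov's inequality, their centered partial sums ever exceed $10\sqrt k$ in absolute value with probability at most $1/1200$. So this happens on more than $g/8$ routes with probability at most $1/150$.

Outside these events, at least $5g/8$ routes remain fresh and the history stays typical. For small $c$ and large $k$, these events and faulty tests together have probability below $1/2$. ∎
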